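\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\ser}{\mathbin{;}}
\newcommand{\Aeq}{{\forall}{=}}
\newcommand{\Ane}{{\forall}{\ne}}
\newcommand{\Eeq}{{\exists}{=}}
\newcommand{\Ene}{{\exists}{\ne}}
\newcommand{\atin}{\mathsf{in}}
\newcommand{\atempty}{\mathsf{empty}}
\newcommand{\atonly}{\mathsf{only}}
\newcommand{\atsame}{\mathsf{same}}
\newcommand{\fl}{\mathit{fl}}
\newcommand{\bg}{\mathit{big}}
\newcommand{\op}{\mathit{op}}
\newcommand{\sel}{\mathrm{sel}}

\begin{document}

\title{Loops and Workflow Satisfiability:\\ An Unconditional Limit to Fixed-Parameter Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}
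\maketitle

\begin{abstract}
A workflow is strongly satisfiable if, for each of its executions, authorized users can be assigned to the steps without violating any constraint.
It is enforceable if the assignment can be made while the execution unfolds.
For equality and inequality constraints, strong satisfiability is known to be fixed-parameter tractable when there are no loops.
We classify both problems for workflows with loops and release points, for every choice of universal and existential equality and inequality constraints that includes order-sensitive separation of duty.
Both problems are fixed-parameter tractable in the length $k$ of the specification, unless we allow Type~2 binding constraints, which require a step to be performed by one of the users who performed certain earlier steps.
With those constraints, both problems can still be solved in linear time for each fixed specification, but no deterministic algorithm solves either in time $f(k)\,n^{2^{o(k)}}$, where $n$ is the number of users and $f$ is any function.
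This bound needs no complexity-theoretic assumption, and for enforceability it is matched by exhaustive search.
Thus two standard questions in access control are non-uniformly fixed-parameter tractable, but provably not uniformly so.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many business processes repeat part of their work.
A claim is sent back for more evidence, a payment is retried, or a contract is revised until it passes review.
The security rules for such a process must say who may perform a step in the light of everything that happened in earlier rounds.
Before the process is deployed, we would like to know that these rules can never bring it to a halt.

Consider a process for preparing contracts.
A case is opened~($s_0$), the contract is revised~($s_1$) and reviewed~($s_2$) any number of times, and the case is signed off~($s_3$).
The next case is then opened, so the control flow is
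\[
  \bigl(s_0 \ser (s_1 \ser s_2)^* \ser s_3\bigr)^*.
\]
We impose two rules.
Nobody may review a contract that he or she has already revised, and a contract must be signed off by one of its reviewers.
The first rule is a separation-of-duty constraint that is sensitive to the order of steps, in the manner of Crampton~\cite{Cr05}.
The second is a Type~2 binding constraint, as introduced by Wang and Li~\cite{WL10}.
Both rules start afresh with each case, so $s_0$ is a \emph{release point} in the sense of Basin, Burri and Karjoth~\cite{BBK14}.

Without loops, such rules are well understood.
The {\sc Workflow Satisfiability Problem} (WSP) is NP-hard, but for equality and inequality constraints it is fixed-parameter tractable (FPT) in the number of steps~\cite{WL10,CGY13}.
Crampton and Gutin~\cite{CG13} extended this to conditional workflows and, for constraints on pairs of steps, to order-sensitive constraints.
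Release points were added later~\cite{CGW17}.
All of these algorithms need the workflow to be acyclic, and the removal of this restriction is among the problems proposed in~\cite{CG13}.

In this paper, we determine when it can be removed.
The method of~\cite{CG13} replaces a Type~2 constraint by a disjunction of constraints on pairs of steps.
In our example that disjunction would range over all the reviews, of which there may be any number.
We show that no other method can get around this difficulty: with the two kinds of rule in the example, strong satisfiability is not FPT.
On the other hand, once Type~2 binding is excluded, separation of duty and the other standard forms of equality and inequality constraint remain tractable in the presence of loops.

The negative result is of an unusual kind.
For every fixed specification the problem can be solved in linear time, so there is no prospect of proving it W[1]-hard.
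Nevertheless, we prove outright that no single algorithm is fixed-parameter tractable.
Uniform and non-uniform fixed-parameter tractability have long been known to differ~\cite{DF99}, but we know of no earlier problem drawn from an application for which the difference has been proved without assumptions.

Writing $k$ for the length of the specification and $n$ for the number of users, our contributions are:
\begin{itemize}
  \item a dichotomy for strong satisfiability and enforceability of workflows with loops and release points, covering every set of the four standard constraint forms that includes order-sensitive separation of duty (Section~\ref{sec:dichotomy});
  \item an unconditional lower bound of $n^{2^{\Omega(k)}}$ on the time that a deterministic algorithm needs for either problem when Type~2 binding is also allowed, which is tight for enforceability (Section~\ref{sec:lower});
  \item a proof that, for the same constraints, it is undecidable whether any number of users suffices for a given specification (Section~\ref{sec:lower});
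  \item FPT algorithms for both problems for a large class of constraint expressions, which includes separation and binding of duty with release points (Section~\ref{sec:upper}).
\end{itemize}

Section~\ref{sec:background} sets out the model, and Sections~\ref{sec:dichotomy}--\ref{sec:upper} present the results.
Theorems~\ref{thm:lower} and~\ref{thm:upper} are proved where they are stated, and the supporting lemmas and propositions are proved in the appendix.
Section~\ref{sec:conclusion} discusses earlier work and open problems.

\section{Background}\label{sec:background}

Our model adds repetition to the composition operators of~\cite{CG13}, and uses the release points of~\cite{BBK14} to delimit constraints.

\subsection{Workflows with Loops}

A \emph{workflow formula} is built from a set $S$ of steps, each appearing once, by serial, parallel, xor and inclusive-or composition and by repetition.
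The set $L(F)\subseteq S^*$ of \emph{executions} of a formula $F$ is defined as follows:
\begin{itemize}
  \item $L(s)=\{s\}$ for a step $s$, and $L(F^*)=L(F)^*$;
  \item $L(F_1\ser F_2)$, $L(F_1\parallel F_2)$ and $L(F_1\oplus F_2)$ are, respectively, the concatenation, the set of interleavings and the union of $L(F_1)$ and $L(F_2)$;
  \item $L(F_1+F_2)=L(F_1)\cup L(F_2)\cup L(F_1\parallel F_2)$.
\end{itemize}
Thus $L(F)$ is a regular language.
Our algorithms use no other property of $F$, so they also apply when the control flow is given by a finite automaton.

\subsection{Constraints and Constraint Expressions}\label{sec:constraints}

Let $U$ be a finite set of users.
A \emph{history} is a sequence $h=(s_1,u_1)\cdots(s_m,u_m)$ of pairs in $S\times U$.

\begin{Def}
A \emph{scope} is a pair $X=(T,P)$ of disjoint subsets of $S$; the steps in $P$ are its \emph{release points}.
The \emph{members} of $X$ after a history $h$ are the users who have performed a step in $T$ since the last release:
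\[
  X(h)=\{u_j : s_j\in T \text{ and } s_{j'}\notin P \text{ for all } j'>j\}.
\]
\end{Def}

A release point that involves no work is modeled as an unconstrained step for which everyone is authorized.

\begin{Def}
A \emph{constraint} has the form $(\rho,s,\forall X)$ or $(\rho,s,\exists X)$, where $\rho$ is $=$ or $\ne$, $s$ is a step and $X$ is a scope.
User $u$ \emph{satisfies} it when performing $s$ after history $h$ if $X(h)=\emptyset$, or if $u\mathrel{\rho}u'$ for all (respectively, some) $u'\in X(h)$.
\end{Def}

There are four \emph{forms} of constraint, which we denote by $\Ane$, $\Aeq$, $\Ene$ and $\Eeq$.
They are the universal and existential constraints of Wang and Li~\cite{WL10}, applied to each occurrence of $s$ and to the occurrences of steps that precede it.
The first two are (order-sensitive) \emph{separation of duty} and \emph{binding of duty}.
The last two are \emph{Type~2} constraints, and we call $\Eeq$ \emph{Type~2 binding}.
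The rules in Section~\ref{sec:intro} are $(\ne,s_2,\forall(\{s_1\},\{s_0\}))$ and $(=,s_3,\exists(\{s_2\},\{s_0\}))$.
A symmetric separation of two sets of steps, as in~\cite{BBK14}, is obtained by imposing $\Ane$ constraints in both directions.

For our algorithms we allow more general conditions.
A \emph{constraint expression} is built with $\wedge$, $\vee$ and $\neg$ from the following atoms, which are evaluated at a history $h$ and a user $u$:
\[
\begin{array}{ll@{\qquad}ll}
  \atin(X): & u\in X(h), & \atonly(X): & X(h)=\{u\},\\
  \atempty(X): & X(h)=\emptyset, & \atsame(X,Y): & X(h)=Y(h)\text{ and }|X(h)|=1.
\end{array}
\]
The four forms are then expressed by
\[
\begin{array}{ll@{\qquad}ll}
  \Ane: & \neg\atin(X), & \Aeq: & \atempty(X)\vee\atonly(X),\\
  \Ene: & \neg\atonly(X), & \Eeq: & \atempty(X)\vee\atin(X).
\end{array}
\]

\subsection{Satisfiability and Enforcement}

\begin{Def}
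A \emph{specification} $W$ consists of a workflow formula $F$ and a constraint expression $\gamma_s$ for each step $s$.
A \emph{schema} is a triple $(W,U,A)$, where $A\subseteq S\times U$ is an authorization policy.
A history $(s_1,u_1)\cdots(s_m,u_m)$ is \emph{valid} if, for every $j$, we have $(s_j,u_j)\in A$, and $\gamma_{s_j}$ holds for $u_j$ and the history formed by the first $j-1$ pairs.
We then call $(u_1,\dots,u_m)$ a \emph{valid plan} for $s_1\cdots s_m$.
\end{Def}

We say that $W$ \emph{uses only} a set $\Gamma$ of forms if every $\gamma_s$ is a (possibly empty) conjunction of constraints on $s$ whose forms are in $\Gamma$.

\begin{Def}
A schema is \emph{weakly satisfiable} if some execution has a valid plan, and \emph{strongly satisfiable} if every execution has one.
It is \emph{enforceable} if there is a \emph{monitor}, that is, a map $\mu$ from the non-empty prefixes of executions to $U$ such that $(\mu(s_1),\mu(s_1s_2),\dots,\mu(s_1\cdots s_m))$ is a valid plan for every execution $s_1\cdots s_m$.
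\end{Def}

\begin{center}
\fbox{\begin{tabular}{@{}rl@{}}
  \multicolumn{2}{@{}l}{\sc Strong Satisfiability (Enforceability)}\\
  \emph{Input:} & A schema $(W,U,A)$\\
  \emph{Output:} & Whether the schema is strongly satisfiable (enforceable)
\end{tabular}}
\end{center}

Weak and strong satisfiability are taken from~\cite{CG13}.
Enforceability is the counterpart in our model of the existence of an obstruction-free enforcement mechanism~\cite{BBK14}.
It implies strong satisfiability, but the converse fails.
For example, take $(s_0\ser s_1\ser(s_2\oplus s_3))^*$.
Bind $s_2$ and $s_3$ to the user of $s_1$ in the same iteration, and forbid any user ever to perform both $s_2$ and $s_3$.
Two users suffice for strong satisfiability.
A monitor, however, needs a new user in every iteration.

We write $n=|U|$, and $k$ for the length of $W$, with each step name counting as one symbol.
The \emph{type} of a user is the set of steps for which that user is authorized, and the input lists the users with their types.
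The \emph{population} of a schema is the vector that counts the users of each type.
We write $(W,n)$ for the schema with $n$ users who are all authorized for every step.

\subsection{Parameterized Complexity}

A problem with parameter $k$ and input length $N$ is \emph{FPT} if one algorithm solves it in time $f(k)N^{c}$, for a constant $c$ and a computable function $f$.
It is \emph{uniformly FPT} if the same holds with $f$ arbitrary.
It is \emph{non-uniformly FPT} if, in addition, we may use a different algorithm for each value of $k$~\cite{DF99}.
All algorithms in this paper are deterministic, and run on Turing machines or any polynomially equivalent model.

Our parameter is the length $k$ of the specification.
Suppose $W$ uses only the four forms.
After repeated constraints and repeated stars are deleted, $k$ is bounded by a function of $|S|$.
For such specifications it therefore makes no difference to fixed-parameter tractability whether the parameter is $k$ or the number of steps.

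\section{A Dichotomy for Workflows with Loops}\label{sec:dichotomy}

Our main result follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} below.

\begin{Thm}\label{thm:dichotomy}
Let $\Gamma$ be a set of constraint forms that contains $\Ane$, and consider specifications that use only $\Gamma$.
\begin{enumerate}
  \item If $\Gamma$ does not contain $\Eeq$, then {\sc Strong Satisfiability} and {\sc Enforceability} are FPT.
  \item If $\Gamma$ contains $\Eeq$, then no algorithm solves either problem in time $f(k)\,n^{2^{o(k)}}$, for any function $f$.
  In particular, neither problem is uniformly FPT.
\end{enumerate}
\end{Thm}

The following three propositions put the second part in context.
They hold for arbitrary constraint expressions.

\begin{Pro}\label{pro:linear}
For each fixed specification, {\sc Strong Satisfiability} and {\sc Enforceability} can be solved in time $O(n)$.
Hence both are non-uniformly FPT.
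\end{Pro}

It follows that neither problem is W[1]-hard, unless {\sc Clique} is non-uniformly FPT.

\begin{Pro}\label{pro:search}
For some computable function $f$, {\sc Enforceability} can be solved in time $f(k)(n+1)^{2^{O(k)}}$, and {\sc Strong Satisfiability} can be solved in the same amount of space.
If $\mathrm{P}=\mathrm{PSPACE}$, then the time bound holds for {\sc Strong Satisfiability} too.
\end{Pro}

Thus the lower bound in Theorem~\ref{thm:dichotomy} is tight for enforceability, up to the constant in the top exponent.
To improve it by more than that for strong satisfiability, one would have to separate P from PSPACE.

\begin{Pro}\label{pro:weak}
Deciding weak satisfiability is FPT.
\end{Pro}

For acyclic workflows, the same algorithm decides weak and strong satisfiability~\cite{CG13}.
With loops, the two problems provably differ in complexity.

\section{Type 2 Binding Constraints}\label{sec:lower}

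In this section we prove the lower bound.
Call a specification \emph{basic} if it uses only $\Ane$ and $\Eeq$, and its formula is $I\ser B^*$, where $I$ and $B$ are built by serial and xor composition.
We will turn a Turing machine into a basic specification in which $n$ users can certify a halting computation of length roughly $n^{2^{\Omega(k)}}$.

There are two difficulties.
First, the party that assigns the users, whom we call the \emph{planner}, has no control over which steps or release points occur.
These are chosen by the \emph{environment}.
Second, to refute strong satisfiability the environment must commit to an execution without seeing the plan.
We deal with these difficulties using two intermediate machines.

\subsection{Reducing Set Machines to Workflows}

A \emph{set machine} has a finite supply of \emph{workers}, some sets $Y_1,Y_2,\dots$ of workers, a state $q$ that is a bit string, and a Boolean circuit $C$.
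Initially the sets are empty and $q$ is all zeros.
The machine runs in cycles, each with three phases.
\begin{enumerate}
  \item The environment supplies a bit string $e$.
  Each set $Y_j$ has a designated position in $e$, and is emptied if the bit in that position is $1$.
  \item The planner picks a worker $v$, a state $q'$ and a bit string $\iota$ such that $C(q,e,\chi,q',\iota)=1$, where $\chi_j=1$ if and only if $v\in Y_j$.
  If there is no such choice, the planner is \emph{stuck}.
  \item Worker $v$ is added to each $Y_j$ with $\iota_j=1$, and the state becomes $q'$.
\end{enumerate}
The \emph{size} of the machine is the number of inputs and gates of $C$, where gates have fan-in at most two.
The machine is \emph{safe} with $m$ workers if the planner has a strategy that never gets stuck.
It is \emph{refutable} with $m$ workers if there is a finite sequence of strings $e$ on which the planner gets stuck whatever choices are made.

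\begin{Lem}\label{lem:set}
From a set machine of size $z$ we can construct, in polynomial time, a basic specification $W$ of length $\Theta(z)$ with the following properties.
If the machine is safe with $m\geqslant1$ workers, then $(W,m+2)$ is enforceable.
If it is refutable with every number of workers, then $(W,n)$ is not strongly satisfiable for any $n$.
\end{Lem}

\subsection{Reducing Token Machines to Set Machines}

A \emph{token machine} has states, input letters and \emph{places}, each kind being the bit strings of some fixed length.
A \emph{configuration} consists of a state and a distribution of finitely many tokens over the places.
A transition $(q,\sigma,\op,q')$ reads the letter $\sigma$, changes the state from $q$ to $q'$, and performs one of three operations:
\begin{itemize}
  \item $\mathsf{skip}$, which does nothing;
  \item $\mathsf{zero}(p)$, which does nothing and is possible only if place $p$ is empty;
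  \item $\mathsf{move}(p,p')$, which moves a token from $p$ to $p'$ and is possible only if $p$ is not empty.
\end{itemize}
The set of transitions is given by a circuit, whose size is the \emph{size} of the machine.
In an initial configuration, the state is the zero string and all the tokens are at place $0$.

The machine \emph{survives} with $m$ tokens if, from the initial configuration with $m$ tokens, every word can be read by choosing each transition without knowledge of the later letters.
It is \emph{mortal} if, for every $m\geqslant0$, there is a word $w_m$ that cannot be read from any configuration with $m$ tokens.

\begin{Lem}\label{lem:token}
From a token machine of size $z$ we can construct, in polynomial time, a set machine of size $\Theta(z)$ with the following properties.
If the token machine survives with $m\geqslant1$ tokens, then the set machine is safe with $m$ workers.
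If the token machine is mortal, then the set machine is refutable with every number of workers.
\end{Lem}

The idea is to represent tokens by workers, and to copy them from one group of sets to another for each transition.
The planner can cheat only by leaving workers behind, and this can happen only a bounded number of times.

\subsection{Reducing Turing Machines to Token Machines}

Our Turing machines are deterministic and have one tape, with cells $0,1,2,\dots$.
The binary input begins in cell $1$.
The head never visits cell $0$, and a machine that halts does so on cell $1$ after erasing it.

\begin{Lem}\label{lem:turing}
Let $M$ be a Turing machine, let $x$ be an input of length $a\geqslant1$, and let $d=2^a$.
From $M$ and $x$ we can construct, in polynomial time, a token machine of size $\Theta(a)$, with constants depending only on $M$, that has the following properties.
If $M$ halts on $x$ in time at most $(b+1)^d-2$, where $b\geqslant1$, then the token machine survives with $3db$ tokens.
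If $M$ does not halt on $x$, then the token machine is mortal.
\end{Lem}

\subsection{The Lower Bound}

Let $W(M,x)$ be the basic specification obtained by applying Lemmas~\ref{lem:turing}, \ref{lem:token} and~\ref{lem:set} in turn.
It has length $\Theta(a)$.
Adding users preserves enforceability, so we have:
\begin{enumerate}
  \item[(H)] if $M$ halts on $x$ in time at most $(b+1)^d-2$, where $b\geqslant1$, then $(W(M,x),n)$ is enforceable for all $n\geqslant 3db+2$;
  \item[(N)] if $M$ does not halt on $x$, then $(W(M,x),n)$ is not strongly satisfiable for any $n$.
\end{enumerate}
The next theorem applies to an algorithm for either of our two problems, since enforceable schemas are strongly satisfiable.

\begin{Thm}\label{thm:lower}
Let $\mathcal A$ be an algorithm that, for basic specifications $W$, answers ``yes'' whenever $(W,n)$ is enforceable and ``no'' whenever $(W,n)$ is not strongly satisfiable.
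Then there are a constant $\varepsilon>0$ and basic specifications $W$ of arbitrarily large length $k$ such that, for all sufficiently large $n$, the running time of $\mathcal A$ on $(W,n)$ exceeds $n^{2^{\varepsilon k}}$.
\end{Thm}

\begin{proof}
We define a Turing machine $M$.
On input $x$ of length $a$, it decodes $x$ as a self-delimiting description of a Turing machine $M_x$ followed by zeros, and halts if this fails.
It then computes $W_x=W(M_x,x)$, $d=2^a$ and $D=2^{\lfloor a/2\rfloor}$.
Finally it runs stages $n=16d^2,16d^2+1,\dots$.
In stage $n$ it simulates $\mathcal A$ on $(W_x,n)$ for time $n^D$, and halts if $\mathcal A$ has answered ``no''.

There is a constant $\kappa$, independent of $x$ and $n$, such that $M$ finishes stage $n$, including halting if it halts there, by time $n^{\kappa D}$.
Let $x$ be a description of $M$ itself, padded so that $\kappa D\leqslant d/2-1$.
This holds for all sufficiently large $a$.

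Suppose that $M$ halts on $x$, in stage $n$, and put $b=\lfloor (n-2)/(3d)\rfloor$.
Since $n\geqslant16d^2$, we have $b\geqslant1$ and $b+1\geqslant(n-2)/(3d)\geqslant\sqrt n$.
The running time of $M$ is therefore at most
\[
  n^{\kappa D}\leqslant n^{d/2-1}\leqslant n^{d/2}-2\leqslant(b+1)^d-2.
\]
By (H), the schema $(W_x,n)$ is enforceable.
But $\mathcal A$ answered ``no'' on it, a contradiction.

Hence $M$ does not halt on $x$.
By (N), the algorithm $\mathcal A$ answers ``no'' on $(W_x,n)$ for every $n$.
As no stage of $M$ sees this answer, the running time of $\mathcal A$ exceeds $n^D$ for every $n\geqslant16d^2$.
Finally, $W_x$ has length $k=\Theta(a)$, so $D\geqslant2^{\varepsilon k}$ for some $\varepsilon>0$ that does not depend on $a$.
\end{proof}

For one of these specifications, $f(k)$ is a constant as $n$ grows.
So Theorem~\ref{thm:lower} rules out time $f(k)\,n^{2^{o(k)}}$ for every $f$, which proves the second part of Theorem~\ref{thm:dichotomy}.

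The designer of a workflow may also ask how many users it needs.
In the classical setting, one user per step is enough if any number is~\cite[Section~2.2]{CG13}.

\begin{Cor}\label{cor:undecidable}
It is undecidable whether, for a given basic specification $W$, there exists $n$ such that $(W,n)$ is strongly satisfiable.
When such an $n$ exists, the least one is not bounded by any computable function of $k$.
The same statements hold for enforceability.
\end{Cor}

\begin{proof}
By (H) and (N), such an $n$ exists for $W(M,x)$ if and only if $M$ halts on $x$.
A computable bound, together with Proposition~\ref{pro:search}, would decide this.
\end{proof}

\section{Recall-Free Constraint Expressions}\label{sec:upper}

The lower bound depends on being able to call back one of the many members of a scope.
We now show that this is the only obstacle.

\begin{Def}
A specification is \emph{recall-free} if every atom $\atin(X)$ in its constraint expressions lies under an odd number of negations.
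\end{Def}

The other three atoms may be used freely.
In particular, every specification that uses only $\Ane$, $\Aeq$ and $\Ene$ is recall-free.

\begin{Rem}
Let $X=(T,P)$, and suppose that in every execution each step of $T$ occurs at most once in any stretch without a step of $P$.
Then $\atin(X)$ is equivalent to $\bigvee_{t\in T}\atonly((\{t\},P))$, which is the disjunction used in~\cite{CG13}.
So Type~2 binding has a recall-free expression when the workflow is acyclic, and also when the constraint is confined to a single pass through the body of an innermost loop.
\end{Rem}

Fix a recall-free specification $W$ with scopes $X_i=(T_i,P_i)$, for $i\in[c]=\{1,\dots,c\}$.
Fix also one of the two properties, strong satisfiability or enforceability, and call a population \emph{good} if the corresponding schema has that property.
Increasing a good population keeps it good.
Our aim is to compute a number beyond which further users of the same type are of no help.

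\subsection{Reducing Users to Counters}\label{sec:automaton}

An \emph{R-automaton}~\cite{AKY08} is a nondeterministic finite automaton with finitely many counters, which are initially zero.
Each transition increments, resets or leaves unchanged each counter.
A run is \emph{$D$-bounded} if no counter ever exceeds $D$.

Let $J$ be a set of types, which we regard as plentiful.
Let $\mathbf m$ give the number of users of each type outside $J$; we call these users \emph{scarce}.
We write $(\mathbf m,\mathbf x)$ for the population in which $\mathbf x$ gives the numbers for the types in $J$.
We define an R-automaton $\mathcal B(J,\mathbf m)$ over the alphabet $S$, with one counter for each scope.

A state consists of a set $\bg\subseteq[c]$ and a set of \emph{tracked} users.
Each tracked user $z$ has a type and a set of \emph{flags} $\fl(z)\subseteq[c]$.
The tracked users are the scarce users together with some \emph{guests}, whose types lie in $J$.
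For $i\notin\bg$, at most one tracked user has flag $i$, and every guest has some flag outside $\bg$.
Hence there are at most $c$ guests and, up to renaming guests, finitely many states.
Initially there are no guests, and $\bg$ and all flag sets are empty.
Every state is accepting.
A transition on step $s$ proceeds as follows.
\begin{enumerate}
  \item Choose a tracked user $z$.
  Alternatively, create a guest $z$ with any type in $J$ and any set of flags $E\subseteq\bg$; we call $E$ its \emph{declaration}.
  \item Check that $s$ belongs to the type of $z$ and that $\gamma_s$ holds for $z$.
  Here $\atin(X_i)$ means $i\in\fl(z)$.
  For the other atoms, $X_i$ is the set of tracked users with flag $i$ if $i\notin\bg$, and is taken to have at least two members if $i\in\bg$.
  \item For each $i$ with $s\in T_i$ and $i\notin\fl(z)$, increment counter $i$ and add $i$ to $\fl(z)$.
  Add $i$ to $\bg$ if another tracked user also has flag $i$.
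  \item For each $i$ with $s\in P_i$, reset counter $i$ and remove $i$ from $\bg$ and from all flag sets.
  \item Discard each guest whose flags all lie in $\bg$.
\end{enumerate}

\begin{Lem}\label{lem:counters}
\begin{enumerate}
  \item[(a)] A valid history for a population $(\mathbf m,\mathbf x)$ with $n$ users yields an $n$-bounded run of $\mathcal B(J,\mathbf m)$ on the same sequence of steps.
  \item[(b)] A $D$-bounded run yields a valid history for the population $(\mathbf m,N,\dots,N)$ on the same sequence of steps, where $N=2^c(cD+c+1)$.
\end{enumerate}
Both translations proceed one step at a time, without looking ahead.
\end{Lem}

\subsection{Bounding the Number of Users}

We use two known results.
\begin{itemize}
  \item Given an R-automaton, it is decidable whether there exists $D$ such that every word has a $D$-bounded accepting run (Abdulla, Krcal and Yi~\cite{AKY08}).
  \item In a two-player game on a finite graph with an $\omega$-regular winning condition, one can compute the winner and a winning strategy with finite memory (B\"uchi and Landweber~\cite{BL69}).
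\end{itemize}

\begin{Lem}\label{lem:plentiful}
From $W$, $J$ and $\mathbf m$ we can compute a number $N=N(J,\mathbf m)$ such that, if $(\mathbf m,\mathbf x)$ is good for some $\mathbf x$, then $(\mathbf m,N,\dots,N)$ is good.
\end{Lem}

\begin{Thm}\label{thm:upper}
From a recall-free specification $W$ we can compute a number $g$ such that discarding all but $g$ users of each type changes neither strong satisfiability nor enforceability.
Hence, for recall-free specifications, both problems can be solved in time $O(f(k)n)$ for a computable function $f$.
\end{Thm}

\begin{proof}
It suffices to find $g$ for each property separately and take the larger value.
Let $t=2^{|S|}$ be the number of types, and put $g_0=0$.
Let $g_{j+1}$ be the maximum of $g_j+1$ and all the numbers $N(J,\mathbf m)$, where $J$ is any set of types and the entries of $\mathbf m$ are at most $g_j$.
Put $g=g_{t+1}$.

Let $\mathbf n$ be a good population.
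It has $t$ entries, so one of the $t+1$ intervals $(g_j,g_{j+1}]$, for $0\leqslant j\leqslant t$, contains none of them.
Let $J$ be the set of types with more than $g_{j+1}$ users, and let $\mathbf m$ consist of the other entries, which are at most $g_j$.
By Lemma~\ref{lem:plentiful}, the population $(\mathbf m,N,\dots,N)$ is good for some $N\leqslant g_{j+1}$.
It is dominated by the population obtained by capping the entries of $\mathbf n$ at $g$, which is therefore good as well.
The converse is immediate.

The algorithm computes $g$, discards the surplus users in one pass, and applies Proposition~\ref{pro:search} to the at most $tg$ users that remain.
\end{proof}

This proves the first part of Theorem~\ref{thm:dichotomy}.
The function $f$ given by this proof grows extremely fast, and we do not claim that the algorithm is practical.

\section{Concluding Remarks}\label{sec:conclusion}

We have located the point at which the fixed-parameter tractability of workflow satisfiability breaks down when steps may be repeated.
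Separation and binding of duty remain tractable, both for static analysis and for run-time enforcement.
If Type~2 binding is added to order-sensitive separation of duty, then a single loop defeats every algorithm, although each individual specification has a linear-time test.

\subsection{Related Work}

Wang and Li~\cite{WL10} began the parameterized study of WSP.
Their results were improved by Crampton, Gutin and Yeo~\cite{CGY13}, and extended to all user-independent constraints by Cohen {\em et al.}~\cite{CCGGJ14}.
Lower bounds for these constraints, such as those of Gutin and Wahlstr\"om~\cite{GW16}, rest on complexity hypotheses and concern the growth of the function $f$.
The closest work on strong satisfiability is that of Crampton and Gutin~\cite{CG13}, of Crampton, Gutin and Watrigant~\cite{CGW17}, and of Crampton, Gutin and Majumdar~\cite{CGM19}.
The last two papers allow release points and user-independent constraints, but all three consider only acyclic workflows.

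Basin, Burri and Karjoth~\cite{BBK14} formulated the enforcement problem for workflows with loops, and gave complexity bounds and an approximation algorithm for it.
Solworth~\cite{So06} computed the number of users needed in a different model with loops.
Further work is surveyed by dos Santos and Ranise~\cite{dSR17}.
We know of no earlier parameterized classification for workflows with loops.

Several of our techniques are borrowed.
Set machines resemble the history-register automata of Grigore and Tzevelekos~\cite{GT16}, who simulate counters by sets of names.
In their automata the machine itself decides when to empty a set and may remove individual names; our planner can do neither.
Repeating a computation until some repetition loses nothing is a standard device for lossy counter machines~\cite{Ma03}.
Undecidability results similar to Corollary~\ref{cor:undecidable} are known for those machines and for one-counter nets~\cite{ABHT20}.
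Lemma~\ref{lem:turing} adapts the tableau game of Chandra, Kozen and Stockmeyer~\cite{CKS81} to an opponent who cannot see the other player's moves.
Proposition~\ref{pro:weak} is a coverability argument~\cite{FS01}.
The division of types into scarce and plentiful follows Valk and Jantzen~\cite{VJ85}, and the use of an $\omega$-regular game to bound counters appears, for example, in~\cite{Bo15}.

Chen and Flum~\cite{CF08,CF10} studied a parameterized halting problem and other problems that are non-uniformly FPT because they are monotone, as ours are.
They showed that the halting problem in question is not FPT under a complexity assumption.
Our diagonal argument is of the same general kind.
It needs no assumption because $n$ users can certify computations of length $n^{d}$, where $d$ grows with the parameter.

\subsection{Future Work}

Our lower bound uses release points, and separation of duty that applies in one direction only.
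We do not know whether Type~2 binding is tractable when it is combined only with symmetric separation of duty, or only with $\Ene$ and $\Aeq$.
It would also be valuable to find the true dependence on $k$ in Theorem~\ref{thm:upper}, particularly for the constraints of~\cite{BBK14}.
Finally, one could ask whether that theorem extends to constraints that refer to the departments of an organization as well as to individual users.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{pro:linear}]
Renaming users preserves valid plans, so the answer depends only on the population.
Adding a user also preserves valid plans, so the populations for which the answer is ``yes'' form an upward-closed set.
By Dickson's lemma, this set has finitely many minimal elements.
For a fixed specification, we build these into the algorithm, count the users of each type up to a constant, and compare.
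Up to renaming steps, there are finitely many specifications of each length.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:search}]
The \emph{class} of a user after a history is the user's type together with the set of scopes of which the user is a member.
There are at most $4^k$ classes.
Fix a deterministic automaton for $L(F)$.
A \emph{situation} consists of a state of this automaton and the number of users in each class, so there are at most $f(k)(n+1)^{4^k}$ situations.
The situation determines whether a user of a given class may perform a given step, and which situation results.

Enforceability is a safety game on the graph of situations.
The environment picks a step after which the execution can still be completed, and the monitor picks the class of a user who may perform it.
This game can be solved in time polynomial in the size of the graph.
Strong satisfiability says that $L(F)$ is contained in the language of the same graph, viewed as a nondeterministic automaton.
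Inclusion of nondeterministic automata is in PSPACE, which gives the other two claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:weak}]
We use situations, as in the previous proof, now with any number of users.
Let $c$ be the number of scopes.
Write $K\preceq K'$ if $K'$ is obtained from $K$ by adding users who belong only to scopes that have at least two members in $K$.
By Dickson's lemma, every infinite sequence of situations has a term that is $\preceq$ a later term.

If $K\preceq K'$, then a continuation that involves only users of $K$ is valid from $K$ if and only if it is valid from $K'$.
Indeed, throughout the continuation each scope either has the same members in the two cases or has at least two in both, and the acting user belongs to the same scopes in both.

Take a shortest valid history whose steps form an execution.
Let its length be $\ell$ and its situations be $K_0,\dots,K_\ell$.
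Form $K_j'\preceq K_j$ by keeping only the users who act later, together with two members of each scope (or all of them, if there are fewer).
Then $K_j'$ has at most $\ell-j+2c$ users, and the execution can be completed from it in $\ell-j$ steps.
If $K'_{j'}\preceq K'_j$ for some $j<j'$, then the execution could be completed from $K_j$ in $\ell-j'$ steps, contradicting minimality.

So in the sequence $K'_\ell,\dots,K'_0$ no term is $\preceq$ a later one, and the $p$th term has at most $p+2c$ users.
The sequences with these two properties form a finitely branching tree with no infinite path.
By K\"onig's lemma the tree is finite, and its height $g$ can be computed from $W$ by exhaustive search.
Hence $\ell\leqslant g$.
It suffices to keep $g$ users of each type and try every history of length at most $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:set}]
The block $I$ consists of steps $c_0$ and $c_1$, followed by a step $q_j^I$ for each bit of the state.
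Its constraints are $(\ne,c_1,\forall(\{c_0\},\emptyset))$ and $(=,q_j^I,\exists(\{c_0\},\emptyset))$.
Call the users of $c_0$ and $c_1$ $\mathbf 0$ and $\mathbf 1$.
All other users are workers.

The block $B$ begins with an unconstrained step $r$.
This is followed by steps $o$ and $l$, with constraints $(=,o,\exists(\{c_0\},\emptyset))$ and $(=,l,\exists(\{c_1\},\emptyset))$.
For a step $x$ of $B$ and earlier steps $y,y_1,\dots,y_p$ of $B$, we write
\[
  x\in\{y_1,\dots,y_p\} \text{ for } (=,x,\exists(\{y_1,\dots,y_p\},\{r\})),
  \qquad
  x\ne y \text{ for } (\ne,x,\forall(\{y\},\{r\})).
\]
Because $r$ releases these scopes, the constraints compare the users of the named steps in the current iteration.
We identify each step with its user in that iteration, and use three gadgets.
\begin{itemize}
  \item A \emph{bit} is a step $x$ with $x\in\{o,l\}$.
  It is followed by its complement, a step $\bar x$ with $\bar x\in\{o,l\}$ and $\bar x\ne x$.
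  \item A \emph{clause} on bits or complements $x_1,\dots,x_p$ is a step $y$ with $y\in\{l\}$ and $y\in\{x_1,\dots,x_p\}$.
  It can be performed if and only if some $x_i$ is $\mathbf1$.
  \item Let $v$ be a step performed by a worker, let $x$ be a bit or a complement, and let $w\in\{o,l\}$.
  The \emph{selector} $\sel(x,w)$ is a step $y$, followed by a step $y'$, with
  \[
    y\in\{v,w\},\qquad y\ne x^*,\qquad y'\in\{w\},\qquad y'\in\{y,x^*\}.
  \]
  Here $x^*$ is $x$ if $w$ is $l$, and is the complement of $x$ if $w$ is $o$.
  Thus $x^*=w$ exactly when $x=\mathbf1$.
  So the constraints hold if and only if $y'=w$ and either $x=\mathbf1$ and $y=v$, or $x=\mathbf0$ and $y=w$.
\end{itemize}
The rest of $B$ consists of the following parts, in order.
\begin{enumerate}
  \item For each position $j$ of the environment's string, the formula $e_j^0\oplus e_j^1$, with $e_j^0\in\{o\}$ and $e_j^1\in\{l\}$, followed by a bit $e_j$ with $e_j\in\{e_j^0,e_j^1\}$.
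  \item For each bit of the state, a bit $q_j$ with the constraint $(=,q_j,\exists(\{q_j^I,q_j'\},\{r'\}))$.
  After all of these comes an unconstrained step $r'$.
  \item A step $v$ with $v\ne o$ and $v\ne l$.
  \item The bits $\chi_j$, $q'_j$ and $\iota_j$, and a bit for each gate of $C$.
  These are followed by clauses, each of length at most three, stating that every gate is evaluated correctly and that the output is $1$.
  \item For each set $Y_j$, a step $o_j$ with $o_j\in\{o\}$, followed by three selectors
  \[
    y_j^+=\sel(\chi_j,o),\qquad y_j^-=\sel(\bar\chi_j,l),\qquad y_j=\sel(\iota_j,o).
  \]
  Let $X_j=(\{o_j,y_j\},\{e^1_p\})$, where $p$ is the position designated for $Y_j$.
  We add the constraints $(=,y_j^+,\exists X_j)$ and $(\ne,y_j^-,\forall X_j)$.
\end{enumerate}
The specification is basic and has length $\Theta(z)$.
Its executions correspond to finite sequences of strings $e$, one string for each iteration.

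We check by induction that each iteration of a valid history simulates one cycle.
Part~2 forces $q_j$ to be $\mathbf0$ in the first iteration, and afterwards to equal the previous value of $q'_j$.
When $y_j^+$ and $y_j^-$ are performed, the members of $X_j$ are $\mathbf0$ and the current elements of $Y_j$.
Hence the two constraints on $X_j$ hold if and only if $\chi_j$ correctly records whether $v\in Y_j$.
Part~4 forces $C(q,e,\chi,q',\iota)=1$.
Finally, $y_j$ adds $v$ to $X_j$ if $\iota_j=\mathbf1$, and otherwise adds nobody new.

Conversely, every legal choice of the planner determines valid users for all the steps of the iteration.
That choice is first needed in part~3, when the whole string $e$ is known.
So a strategy with $m$ workers gives a monitor with $m+2$ users.
For $n\geqslant3$, a refuting sequence for $n-2$ workers gives an execution with no valid plan.
For $n\leqslant2$, the execution of a single iteration has no valid plan, since $c_0$, $c_1$ and $v$ need different users.
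\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:token}]
Let places be strings of length $\ell$.
The set machine has two \emph{banks}, numbered $0$ and $1$, each consisting of $\ell+1$ sets.
A worker is \emph{in} a bank if it belongs to the first of these sets.
Its membership of the other $\ell$ sets gives its \emph{address} in that bank.
The environment's string consists of a letter $\sigma$ and one bit for each bank, which empties all the sets of that bank.
A cycle is \emph{quiet} if neither bank is emptied.

The state consists of a mode (\emph{fill}, \emph{copy}, \emph{wait} or \emph{free}), a bank number $\beta$, a state $q$ of the token machine, and an operation $\op$.
Initially the mode is \emph{fill}, $\beta=0$, and $q$ is the initial state.
The circuit enforces the following rules, and nothing changes except as stated.
\begin{enumerate}
  \item In a quiet cycle in mode \emph{fill}, the planner either switches to \emph{wait}, or takes a worker who is not in bank $\beta$ and puts it there with address $0$.
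  \item In a quiet cycle in mode \emph{copy}, the planner may switch to \emph{wait}, provided that $\op$ is not a move.
  Otherwise the planner must take a worker who is in bank $1-\beta$ but not in bank $\beta$, and put it in bank $\beta$.
  Let $p$ be its address in bank $1-\beta$.
  If $\op=\mathsf{move}(p_1,p_2)$, then $p=p_1$ is required, the new address is $p_2$, and $\op$ becomes $\mathsf{skip}$.
  In the other cases the new address is $p$, and if $\op=\mathsf{zero}(p_1)$ then $p\ne p_1$ is required.
  \item In a quiet cycle in mode \emph{wait}, nothing happens.
  \item A cycle in mode \emph{wait} that empties bank $1-\beta$ but not bank $\beta$ is a \emph{start}.
  The planner chooses a transition $(q,\sigma,\op,q')$, stores $\op$, replaces $q$ by $q'$ and $\beta$ by $1-\beta$, and switches to \emph{copy}.
  \item Any other cycle that is not quiet switches the mode to \emph{free}.
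  In that mode nothing happens ever again, so the planner cannot get stuck.
\end{enumerate}
These rules need one copy of the circuit of the token machine and $O(z)$ further inputs and gates.
In mode \emph{wait}, the state $q$ and the addresses of the workers in bank $\beta$ form a configuration of the token machine.

Suppose that the token machine survives with $m$ tokens.
The planner first puts all $m$ workers in bank $0$.
At each start, it chooses the transition prescribed by the survival strategy.
It then copies all the workers, beginning with one at $p_1$ if the operation is $\mathsf{move}(p_1,p_2)$, and switches to \emph{wait}.
This is legal because the operation is possible in the current configuration.
Either the simulation continues exactly or the mode becomes \emph{free}, so the set machine is safe.

Now suppose that the token machine is mortal and that there are $m$ workers.
Let
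\[
  w=(w_0w_1\cdots w_m)^{m+1}.
\]
The environment begins with $m+1$ quiet cycles.
Then, for each letter of $w$, it plays one cycle that supplies this letter and empties one bank, followed by $m+1$ quiet cycles.
The banks emptied are $1,0,1,\dots$ in turn.

Suppose that the planner gets through this sequence.
Each quiet cycle in mode \emph{fill} or \emph{copy} either puts a new worker in bank $\beta$ or switches to \emph{wait}.
So the mode is \emph{wait} at the end of each group of quiet cycles, and every other cycle is a start.
We obtain configurations $K_0,K_1,\dots,K_{|w|}$ whose numbers of tokens are at most $m$ and never increase.
If $K_{j-1}$ and $K_j$ have the same number of tokens, then every worker was copied.
By rule~2, $K_j$ then follows from $K_{j-1}$ by a transition on the $j$th letter of $w$.

The number of tokens decreases at most $m$ times.
It is therefore constant, say equal to $m'$, throughout one of the $m+1$ copies of $w_0w_1\cdots w_m$.
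Then $w_{m'}$ is read from a configuration with $m'$ tokens, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:turing}]
Let $\tau(t,i)$ be the content of cell $i$ at time $t$ in the computation of $M$ on $x$, including the state if the head is there.
A halted configuration is repeated forever.
These symbols come from a finite alphabet $\Lambda$.
The symbol $\tau(t,0)$ is constant, and there is a function $\delta$ such that
\[
  \tau(t,i)=\delta\bigl(\tau(t-1,i-1),\tau(t-1,i),\tau(t-1,i+1)\bigr)\qquad(t,i\geqslant1).
\]
There is also a symbol $H$ such that $\tau(t,1)=H$ if and only if $M$ has halted by time $t$.

\medskip\noindent\emph{Registers.}
The token machine runs a program with three registers $\mathtt t$, $\mathtt i$ and $\mathtt j$, each with $d$ digits.
Each digit has its own \emph{value} place and \emph{spare} place, both different from place $0$.
The digit is the number of tokens in the value place, and its radix is one more than the number of tokens in the two places together.

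To increment a digit, we move a token from its spare place to its value place.
If the spare place is empty, we instead move all its tokens back to the spare place and carry to the next digit.
Decrementing is symmetric, and a register is tested for zero by scanning its value places.
On overflow or underflow the program \emph{blocks}.

\medskip\noindent\emph{Input.}
The letters are the symbols of $\Lambda$ and three further symbols $\$$, $\#$ and $\square$.
Any unused bit string is treated as $\square$.
From every state, including unused ones, the only transition on $\#$ leads to the beginning of the program.
When the program is waiting to read, it stays where it is on $\square$ and receives any other letter.
At all other times it ignores the letter and advances by one elementary operation.
When blocked, it has no transition except on $\#$.
The initial state is \emph{idle}: it stays unchanged on every letter except $\#$.

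\medskip\noindent\emph{The program.}
The program holds a symbol $\alpha\in\Lambda$, representing the claim that $\tau(\mathtt t,\mathtt i)=\alpha$.
\begin{enumerate}
  \item Scan all places and move every token to place $0$.
  Deal the tokens in rotation to the $3d$ spare places.
  Move the spare tokens of $\mathtt t$ to the corresponding value places, so that $\mathtt t$ takes its largest value, which we call $R$.
  Decrement $\mathtt t$, increment $\mathtt i$, and set $\alpha=H$.
  \item While $\mathtt t>0$ and $\mathtt i>0$, do the following.
  \begin{enumerate}
    \item Guess $\alpha_{-1},\alpha_0,\alpha_1\in\Lambda$ with $\delta(\alpha_{-1},\alpha_0,\alpha_1)=\alpha$, and block if there are none.
    \item Read and discard $\mathtt i-1$ letters, counting them by transferring $\mathtt i$ to $\mathtt j$ and back.
    Read three letters $y_{-1},y_0,y_1$.
    Then read up to and including the next $\$$.
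    \item Let $e$ be the least index with $y_e\ne\alpha_e$, or $0$ if there is none.
    Decrement $\mathtt t$, add $e$ to $\mathtt i$, and set $\alpha=\alpha_e$.
  \end{enumerate}
  \item Now $\mathtt t=0$ or $\mathtt i=0$.
  If $\alpha=\tau(\mathtt t,\mathtt i)$, become idle; otherwise block.
\end{enumerate}
To find $\tau(0,\mathtt i)$ in line~3, the program loads $x$ into its state and shifts it by one position for each decrement of $\mathtt i$.
The state thus consists of a constant number of bits, a constant number of indices of $a+O(1)$ bits, and a copy of $x$.
Each elementary operation compares, copies, increments or shifts these.
So the transitions are recognized by a circuit of size $\Theta(a)$, which can be constructed in polynomial time.
Note that $\mathtt t+\mathtt i\leqslant R$ throughout line~2.

\medskip\noindent\emph{Survival.}
With $3db$ tokens, every digit has radix $b+1$, so every register has largest value $R=(b+1)^d-1$.
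If $M$ halts by time $R-1$, then the claim made in line~1 is true.
In line~2(a), guess the true values $\alpha_e=\tau(\mathtt t-1,\mathtt i+e)$.
The claim then stays true, whatever letters arrive, and no register overflows or underflows.
So the program never blocks.
A letter $\#$ merely restarts it with the same number of tokens.

\medskip\noindent\emph{Mortality.}
Suppose that $M$ does not halt, and fix $m$.
With $m$ tokens, the outcome of line~1 depends only on $m$, and in particular so does $R$.
Let $y$ be the concatenation of the words
\[
  \tau(t,0)\,\tau(t,1)\cdots\tau(t,R)\,\$\qquad\text{for }t=R-2,R-3,\dots,0;
\]
it is empty if $R\leqslant1$.
After a restart or a read, the program always reaches its next read, becomes idle or blocks within finitely many transitions.
There are finitely many configurations with $m$ tokens, so we can choose $N$ larger than the number of transitions that this ever takes.
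Let $w_m$ consist of $\#$ followed by $y$, with $\square^N$ inserted after every letter, including $\#$.

Consider any attempt to read $w_m$ from a configuration with $m$ tokens.
The program restarts and then receives the letters of $y$ in order, for as long as it keeps reading.
If it gets through line~1, then its claim is false.
In an iteration that begins with $(\mathtt t,\mathtt i)=(t,i)$, it reads the word for time $t-1$.
Since $i+1\leqslant R$, it obtains $y_e=\tau(t-1,i+e)$ for each $e$.
If the current claim is false, then
\[
  \delta(\alpha_{-1},\alpha_0,\alpha_1)=\alpha\ne\tau(t,i)=\delta(y_{-1},y_0,y_1).
\]
So $y_e\ne\alpha_e$ for some $e$, and the new claim is false too.
Hence the program blocks in line~3, if not earlier, and it does so with a letter $\square$ still to be read.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counters}]
(a) After a history $h$, we maintain the following.
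The set $\bg$ is $\{i:|X_i(h)|\geqslant2\}$.
The guests are the users with types in $J$ who are the sole member of some scope.
Each tracked user $z$ has $\fl(z)=\{i:z\in X_i(h)\}$, and counter $i$ equals $|X_i(h)|$.

An untracked user belongs only to scopes with at least two members.
So when such a user acts, we can create a guest whose declaration is exactly that set of scopes.
All atoms are then evaluated correctly.
A step changes a scope only by adding the acting user or by emptying it, so the transition preserves the properties above.
The counters never exceed $n$.

(b) For each type $\theta\in J$ and each $E\subseteq[c]$, set aside a pool $U_{\theta,E}$ of $cD+c+1$ users of type $\theta$.
We build a history $h$ and maintain an injection $\varphi$ from tracked users to actual users.
It fixes the scarce users, and maps a guest of type $\theta$ with declaration $E$ into $U_{\theta,E}$.
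We maintain three invariants.
\begin{enumerate}
  \item[(I1)] If $i\notin\bg$, then $X_i(h)=\{\varphi(z):i\in\fl(z)\}$.
  If $i\in\bg$, then $|X_i(h)|\geqslant2$.
  \item[(I2)] If $\varphi(z)\in X_i(h)$, then $i\in\fl(z)$.
  The converse holds when $z$ is a guest and $i$ is not in its declaration.
  \item[(I3)] The number of members of $X_i(h)$ that lie in pools $U_{\theta,E}$ with $i\notin E$ is at most counter~$i$.
\end{enumerate}

Suppose the run creates a guest $z$ of type $\theta$ with declaration $E$.
At most $c$ users of $U_{\theta,E}$ represent other guests.
By (I3), at most $cD$ of them belong to some $X_i(h)$ with $i\notin E$.
Let $\varphi(z)$ be any remaining user of the pool.
Then (I2) holds for $z$, and (I1) is preserved because $E\subseteq\bg$.

When the run chooses $z$ for a step $s$, we assign $\varphi(z)$ to $s$.
This user is authorized.
By (I1) and the injectivity of $\varphi$, the atoms $\atempty$, $\atonly$ and $\atsame$ have the same values in the history as in the run.
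By (I2), an atom $\atin(X_i)$ that is true in the history is true in the run.
As $\gamma_s$ holds in the run and is recall-free, it holds in the history.

It remains to check the invariants after the step.
If $s\in P_i$, then scope $i$, its flag and its counter are all cleared.
If $s\in T_i$, then afterwards $\varphi(z)\in X_i$ and $i\in\fl(z)$, which preserves (I2).
For $i\notin\bg$, the scope acquires a second member exactly when the run adds $i$ to $\bg$, which preserves (I1).
If $\varphi(z)$ newly enters $X_i$ from a pool with $i\notin E$, then $i\notin\fl(z)$ beforehand, by (I2).
So counter $i$ is incremented, which preserves (I3).
Discarding a guest affects none of the invariants, since its flags all lie in $\bg$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plentiful}]
Write $\mathcal B=\mathcal B(J,\mathbf m)$.
For each property, we either establish that no population $(\mathbf m,\mathbf x)$ is good and return $0$, or find a suitable bound $D$ and return $N=2^c(cD+c+1)$.

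\medskip\noindent\emph{Strong satisfiability.}
Take the union of $\mathcal B$ with a finite automaton for the complement of $L(F)$.
By the result of~\cite{AKY08}, we can decide whether there exists $D$ such that every execution has a $D$-bounded run of $\mathcal B$.
If not, then no $(\mathbf m,\mathbf x)$ is good, by Lemma~\ref{lem:counters}(a).
If so, we find $D$ by trying $D=0,1,\dots$, each test being an inclusion of regular languages.
By Lemma~\ref{lem:counters}(b), the population $(\mathbf m,N,\dots,N)$ is good.

\medskip\noindent\emph{Enforceability.}
Consider the following game on the product of $\mathcal B$ with a deterministic automaton for $L(F)$.
In each round, the environment extends the current prefix of an execution by one step, and the planner replies with a transition of $\mathcal B$ on that step.
A player who cannot move loses.
The planner wins an infinite play if every counter that is incremented infinitely often is also reset infinitely often.
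This condition is $\omega$-regular, so we can compute the winner~\cite{BL69}.

If some $(\mathbf m,\mathbf x)$ is good, then Lemma~\ref{lem:counters}(a) turns a monitor into a strategy that keeps the counters bounded, and such a strategy wins.
So if the planner loses, no $(\mathbf m,\mathbf x)$ is good.

Otherwise, compute a winning strategy with finite memory, and let $D$ be the number of pairs consisting of a position and a memory state.
Suppose that some counter exceeded $D$ in a play that follows this strategy.
Then $D+1$ rounds increment it with no reset in between, and two of these rounds begin at the same pair.
The environment could repeat the segment between them forever and win, which is impossible.
Hence the strategy produces only $D$-bounded runs.
Lemma~\ref{lem:counters}(b) turns it into a monitor for the population $(\mathbf m,N,\dots,N)$.
\end{proof}

\end{document}
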